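# A short proof of the finite sample rates for projected principal components in a semiparametric latent factor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhou and Wang (2021, Theorem 1) give finite sample rates for recovering the factors, loadings and sieve coefficients of a semiparametric latent factor model. We derive these rates from three short lemmas. One eigenvector identity replaces the analysis of a data-dependent rotation, and the sieve and regression errors enter through a single norm. For each fixed failure probability δ, we obtain all three rates, with one term removed and a weaker restriction on the sieve dimension. Two examples show that the stated logarithmic dependence on δ cannot hold uniformly in δ under the original conditions. We prove it over an explicit range of δ when the residual series are independent across subjects.

*AMS 2020 subject classifications:* primary 62H25; secondary 62M10.

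*Keywords:* Eigenvector perturbation; Finite sample bound; Projection; Semiparametric factor model.

## 1. Introduction

Panels in finance, genomics and environmental monitoring often follow many subjects over few time points, and the subjects differ in how strongly they respond to common shocks. For such data, Zhang et al. [19] study the model

$$y_{it}=z_{it}^\top\beta+g(x_i)^\top f_t+u_{it},\qquad i\le n,\quad t\le T. \tag{1}$$

Here $z_{it}\in\mathbb R^p$ and $x_i\in\mathbb R^d$ are observed, $f_t\in\mathbb R^K$ is latent, and $g$ is an unknown additive function, as in Connor and Linton [7]. They subtract a preliminary regression fit and apply the projected principal component analysis (PCA) of Fan et al. [11]. Their main result, Theorem 1 of [19], bounds the errors of this step without requiring $T$ to grow.

Like [11], its proof follows the approach of Bai [1]. It introduces a random rotation, expands the factor error into eight terms and the coefficient error into four, and then shows that the rotation is nearly the identity. This takes nine lemmas and three propositions, together with moment bounds imported from [11] and a Bernstein inequality for mixing sequences [14].

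Several related treatments are available. For unprojected PCA with $n,T\to\infty$, Bai and Ng [2] show that the rotation is the identity to second order under the normalization used here. Bai and Ng [3] shorten the classical proofs by choosing among equivalent rotations, and Jiang et al. [13] use a rotation that does not depend on the data. Zhang, Barigozzi and Cho [20] give finite sample bounds up to an alignment matrix, and Chen et al. [5] extend the projection method to tensors. First-order perturbation bounds [8,10,18] readily handle the factors. Used alone, however, they leave a squared loading error of order $1/n$, which is too large for long series.

Our proof puts the second-order phenomenon of [2] into a deterministic inequality, proved in a few lines from the eigenvector equation. The loading error then follows from a direct expansion of the kind used in [3]. We treat each noise term as a sum over subjects, so the proof of our Theorem 1 needs only a covariance inequality for the serial dependence.

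The role of δ needs care. In [19, Section 8], δ is declared an absolute constant, and implied constants need only be independent of $n$. We prove the theorem in this sense. If the constants must also be uniform over all δ, the theorem is false (Proposition 2). Our argument gives a corrected uniform version.

Section 2 recalls the estimator, and Section 3 states the conditions and results. Section 4 discusses their scope. All proofs are in Section 5.

## 2. Methodology

### 2.1. The model in matrix form

Throughout, $\|\cdot\|$ is the Frobenius or Euclidean norm. Let $Y=(y_{it})$ and $U=(u_{it})$ be $n\times T$, with columns $y_t$ and $u_t$. Let $X$, $Z_t$, $G$ and $F$ have rows $x_i^\top$, $z_{it}^\top$, $g(x_i)^\top$ and $f_t^\top$.

Given basis functions $\phi_0\equiv1,\phi_1,\dots,\phi_J$, put $m=Jd+1$ and

$$\varphi(x)=\bigl(1,\{\phi_j(x_\ell)\}_{1\le j\le J,\,1\le \ell\le d}\bigr)^\top\in\mathbb R^m.$$

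Let $\Phi$ have rows $\varphi(x_i)^\top$. Then $G=\Phi B+R$, where $B$ holds the sieve coefficients and $R$ the approximation errors.

### 2.2. Projection-based estimation

For a preliminary estimator $\widehat\beta^0$, the residuals $y_t-Z_t\widehat\beta^0$ are the columns of

$$\widetilde Y=GF^\top+U+W,$$

where $W$ has columns $Z_t(\beta-\widehat\beta^0)$. Write $\Phi^+=(\Phi^\top\Phi)^{-1}\Phi^\top$ and $P=\Phi\Phi^+$. The columns of $\widehat F/\sqrt T$ are the $K$ leading orthonormal eigenvectors of $\widetilde Y^\top P\widetilde Y$, and

$$\widehat G=T^{-1}P\widetilde Y\widehat F,\qquad \widehat B=\Phi^+\widehat G,$$

as in [19, Section 8.2]. Signs are not identified, so each column of $\widehat F$ is signed to have a nonnegative inner product with the matching column of $F$.

In [19] the constant column of $\Phi$ is scaled by $J^{-1/2}$. This leaves $P$, $\widehat F$ and $\widehat G$ unchanged and multiplies the first rows of $B$ and $\widehat B$ by $\sqrt J$. We denote the rescaled matrices by $B^*$ and $\widehat B^*$, and treat both versions.

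## 3. Theoretical properties of the estimator

### 3.1. Preliminaries

The dimensions $K$ and $d$ are fixed. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ depend only on $K$, $d$ and the constants in the hypotheses.

**Condition 1.** $X$, $F$ and $U$ are independent, and $F$ and $U$ have mean zero. For each $t$, the variables $u_{1t},\dots,u_{nt}$ are uncorrelated.

**Condition 2.** Almost surely, $F^\top F/T=I_K$ and $G^\top G/n=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$. Put $\lambda_{K+1}=0$. For a constant $\gamma>0$, with probability at least $1-e^{-n/2}$,

$$\lambda_1\le1/\gamma,\qquad \lambda_k-\lambda_{k+1}\ge\gamma\quad(k\le K). \tag{2}$$

**Condition 3.** The $x_i$ are independent, with densities at least $h_0>0$ on $[0,1]^d$. The functions $\phi_0,\dots,\phi_J$ are orthonormal in $L^2[0,1]$, and $\sup_x\sum_{j\le J}\phi_j(x)^2\lesssim J$.

**Condition 4.** $\max_{i,k}|G_{ik}|\lesssim1$ and $\max_{i,k}R_{ik}^2\lesssim J^{-\kappa}$ for some $\kappa\ge1$.

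**Condition 5.** The strong mixing coefficients of $(f_t,u_t)_t$ satisfy $\mu(h)\le\exp(-c_1h^{r_1})$ for some $c_1,r_1>0$. For some $b_0>0$, every entry $\xi$ of $F$ or $U$ satisfies $\Pr(|\xi|>x)\le2e^{-x/b_0}$ for all $x>0$.

These are the assumptions of [19], with its implicit conventions written out:

- The independence in Condition 1 is assumed in Sections 1 and 2.1 there.
- In (2), we read the "distinct entries" of $G^\top G$ as ordered and uniformly separated. Proposition 4 of [19] needs the same reading, since the individual factors cease to be identified as a gap closes.
- Independent $x_i$ and uniformly bounded $\phi_j$ are used in Lemma 3 of [19]. Our requirement on the basis is weaker.

We do not need stationarity of $(f_t,u_t)$, and $\kappa\ge1$ replaces $\kappa\ge4$.

### 3.2. Statistical guarantees

For $0<\delta\le1/e$, we treat two cases together.

- **Case (a):** nothing further is assumed, and $L=\delta^{-2}$.
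- **Case (b):** the rows of $U$ are independent, and $L=\ln(1/\delta)$.

Define

$$\varepsilon=\frac{\|W\|}{\sqrt{nT}},\qquad \rho=\varepsilon+J^{-\kappa/2},\qquad \omega=\frac Ln+\frac L{\sqrt{nT}}.$$

**Theorem 1.** *Assume Conditions 1–5 and $J^2\le n$. There is $c>0$ such that, in either case, if $L\le cn/J$, then with probability at least $1-\delta$, simultaneously for every $\widehat\beta^0$,*

$$T^{-1}\|\widehat F-F\|^2\lesssim L/n+\rho^2, \tag{3}$$

$$n^{-1}\|\widehat G-G\|^2+\|\widehat B-B\|^2\lesssim J\omega^2+\rho^2. \tag{4}$$

*If also $1/\delta\le cn/J$, which is automatic in case (a), the event can be chosen so that the first row satisfies*

$$\|e_1^\top(\widehat B-B)\|^2\lesssim\omega^2+\rho^2. \tag{5}$$

To recover the statement in [19], fix $\alpha\in[0,1/2)$, put $\tau=p^2/(n^{1-2\alpha}T)$, and consider

$$\frac1T\|\widehat F-F\|^2\le C\Bigl(\frac1n+\tau+\frac1{J^{\kappa}}\Bigr)\ln(1/\delta), \tag{6}$$

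$$\frac1n\|\widehat G-G\|^2+\|\widehat B^*-B^*\|^2\le C\Bigl(\frac J{n^2}+J\tau+\frac1{J^{\kappa-1}}\Bigr)\{\ln(1/\delta)\}^2. \tag{7}$$

These are the three bounds of [19, Theorem 1], without its additional term $J\tau^2$ in (7). That theorem assumes $J=o(n^{1/2-\alpha})$, whereas we need only $J^2\le n$.

**Corollary 1.** *Assume Conditions 1–5 and $J^2\le n$.*

*(i) Suppose $\varepsilon^2=O_P(\tau)$. For each fixed $\delta\in(0,1)$ and all large $n$, (6) and (7) hold with probability at least $1-\delta$. The constant $C$ may depend on $\delta$, but not on $n,T,p,J$.*

*(ii) In case (b), let $e^{-cn/J}\le\delta\le1/e$ and suppose that*

$$\Pr\{\varepsilon^2>C_0\tau\ln(1/\delta)\}\le\delta/2. \tag{8}$$

*Then (6) and (7) hold with probability at least $1-\delta$ and with $C$ also independent of $\delta$, except that for $\delta<J/(cn)$ we claim (7) with $\widehat B-B$ in place of $\widehat B^*-B^*$.*

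The hypotheses on $\varepsilon$ express the requirement in [19] that $\widehat\beta^0$ be a legitimate preliminary estimator, meaning $\|\widehat\beta^0-\beta\|^2=O_P(\tau/p^2)$. To verify them, let bars denote time averages, let $P_Z$ project onto the columns of $\bar Z$, and let $\widehat\beta^{\rm OLS}=(\bar Z^\top\bar Z)^{-1}\bar Z^\top\bar y$.

**Proposition 1.** *Assume Condition 6 of [19]: each $(z_{it})_t$ is weakly stationary, and almost surely, for every $T$, the eigenvalues of $\bar Z^\top\bar Z/n$ lie between two positive constants and $\|P_ZG\|\lesssim n^\alpha$.*

*(i) If $\|\widehat\beta^0-\beta\|^2=O_P(\tau/p)$, then $\varepsilon^2=O_P(\tau)$. This covers every legitimate estimator. It covers $\widehat\beta^{\rm OLS}$ when $(F,U)$ is independent of $(X,Z_1,\dots,Z_T)$ and $\operatorname{Var}(\bar u)$ is diagonal, as in equation (5) of [19].*

*(ii) Assume this independence, case (b), and $\max_{i,t}\|z_{it}\|^2\lesssim p$. Then $\widehat\beta^{\rm OLS}$ satisfies (8) when $T\ge4$ and $L\le T^c$, and also when $T$ is bounded and $L\le n$.*

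Finally, some qualification on δ cannot be avoided.

**Proposition 2.** *Suppose $C$ must be independent of $\delta$.*

*(i) Under the conditions of [19], (6) can fail at $\delta\asymp n^{-2}$, even with bounded residuals and $\widehat\beta^0=\widehat\beta^{\rm OLS}$.*

*(ii) Even with independent Gaussian residuals and $\widehat\beta^0=\beta$, (7) can fail for sufficiently small $\delta$.*

## 4. Discussions

Corollary 1(i) and Proposition 1(i) give Theorem 1 of [19] for each fixed δ. Corollary 1(ii) is a corrected uniform statement, and it uses independence across subjects, which [19] does not assume. Its range $\ln(1/\delta)\lesssim n/J$ is also implicit in the original argument, because the lower bound in Lemma 1 of [19] is vacuous beyond it. We do not claim that the ranges of δ in Corollary 1(ii) or Proposition 1(ii) are optimal.

We make no claim about Theorems 2–4 of [19]. The second-stage estimator in Theorems 2 and 4 would first need to be redefined. The variance estimator in Section 2.2.2 and Lemma 11 there is $T^{-2}\sum_{t,t'}(f_t-\bar f)(f_{t'}-\bar f)^\top$, which is identically zero. The same holds for the residual variances, so the estimated covariance matrix, as printed, cannot be inverted.

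## 5. Proofs of the main theorem and technical results

Write $\|\cdot\|_2$ for the spectral norm, set $\mu(0)=1$, and put

$$A=\frac G{\sqrt n},\quad \widehat A=\frac{\widehat G}{\sqrt n},\quad V=\frac F{\sqrt T},\quad \widehat V=\frac{\widehat F}{\sqrt T},\quad N=\frac U{\sqrt{nT}}.$$

The proof of Theorem 1 uses three standard probability inequalities.

*Matrix Chernoff* [16, Theorem 1.1]. Let $H$ be a sum of independent positive semidefinite $m\times m$ matrices, each of spectral norm at most $b$, and let $\nu=\lambda_{\min}(\mathbb EH)$. Then $\Pr\{\lambda_{\min}(H)\le\nu/2\}\le me^{-\nu/(8b)}$.

*Davydov* [9]. If $\xi$ depends on the process up to time $t$ and $\xi'$ on the process from time $t+h$ onward, then $|\operatorname{Cov}(\xi,\xi')|\le12\mu(h)^{1/2}(\mathbb E\xi^4\,\mathbb E\xi'^4)^{1/4}$.

*Bernstein* [15, Theorems 3.1 and 3.3]. Let $\xi_i$ be independent centered vectors in a Euclidean space, with $\sum_i\mathbb E\|\xi_i\|^k\le k!\,\sigma^2b^{k-2}$ for all integers $k\ge2$. Then $\Pr\{\|\sum_i\xi_i\|>C(\sigma\sqrt x+bx)\}\le2e^{-x}$ for $x>0$, with $C$ absolute.

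### 5.1. Proof of the main results

#### 5.1.1. The sieve design

The following argument is that of Cohen et al. [6].

**Lemma 1.** *If $J^2\le n$ and $1\le L\le cn/J$ with $c$ small, then with probability at least $1-e^{-L}$, $\Phi$ has full column rank, $\|\Phi^+\|_2\lesssim n^{-1/2}$, and $\max_iP_{ii}\lesssim J/n$.*

**Proof.** The coordinates of $\varphi$ are orthonormal in $L^2([0,1]^d)$, so $\mathbb E\Phi^\top\Phi\succeq h_0nI$. Also $\|\varphi(x)\|^2\lesssim J$. By the matrix Chernoff inequality, $\lambda_{\min}(\Phi^\top\Phi)\ge h_0n/2$ except with probability $me^{-c'n/J}$. This is at most $e^{-L}$ for small $c$, because $m\lesssim n/J$ and $n/J\ge L/c$. The claims follow, using $P_{ii}=\varphi(x_i)^\top(\Phi^\top\Phi)^{-1}\varphi(x_i)$. ∎

#### 5.1.2. Proof of the main theorem

The proof uses Lemmas 2 and 3, which are proved in Section 5.2.

**Proof of Theorem 1.** A failure probability $C\delta$ suffices, since replacing $\delta$ by a constant multiple changes $L$ by a bounded factor. Condition on an $X$ for which (2) and the conclusions of Lemma 1 hold. This excludes probability at most $2\delta$.

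*Step 1: the noise.* Row $i$ of $P$ has norm $\sqrt{P_{ii}}\lesssim\sqrt{J/n}$. Since $PG=G-R+PR$ and $\|R\|\lesssim\sqrt nJ^{-\kappa/2}$, the rows of $PA$ have norm $\lesssim n^{-1/2}$. Apply Lemma 3(i) with $S=PA$ and $S=P$, and apply Lemma 3(ii). As $J^2\le n$ and $1\le L\le n/J$, outside probability $C\delta$ we have

$$\begin{aligned}
\|A^\top PN\|&\lesssim\sqrt{L/n}, &\qquad \|PN\|^2&\lesssim\min\bigl(JL/n,\sqrt{L/n}\bigr),\\
\|A^\top PNV\|&\lesssim\omega, & \|PNV\|^2&\lesssim\frac{JL}{nT}+\frac{JL^2}{n^2}\le\min(J\omega^2,\omega).
\end{aligned} \tag{9}$$

This event does not involve $\widehat\beta^0$.

*Step 2: the factors.* Put $M=P\widetilde Y/\sqrt{nT}$. Then

$$M=AV^\top+E,\qquad E=PN+D,\qquad D=\frac{(P-I)RV^\top}{\sqrt n}+\frac{PW}{\sqrt{nT}},$$

and $\|D\|\lesssim\rho$. The definitions of the estimators give

$$\widehat A=M\widehat V,\qquad \widehat B-B=\sqrt n\,\Phi^+\bigl(\widehat A-A+R/\sqrt n\bigr). \tag{10}$$

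If $\rho>1$, then $\|M\|\lesssim\rho$ and (3)–(5) are immediate. So assume $\rho\le1$. By (9), $\|A^\top E\|+\|E\|^2\lesssim\sqrt{L/n}+\rho$ and $\|A^\top EV\|+\|EV\|^2\lesssim\omega+\rho$. Lemma 2 yields

$$\|\widehat V-V\|\lesssim\sqrt{L/n}+\rho,\qquad \|V^\top\widehat V-I\|\lesssim\omega+\rho. \tag{11}$$

The first inequality is (3).

*Step 3: the loadings.* By (10),

$$\widehat A-A=\bigl\{A(V^\top\widehat V-I)+D\widehat V\bigr\}+PNV+PN(\widehat V-V). \tag{12}$$

By (9) and (11), the three terms have norms $\lesssim\omega+\rho$, $\sqrt J\omega$ and $\sqrt JL/n+\rho$, respectively. Hence $\|\widehat A-A\|\lesssim\sqrt J\omega+\rho$. With (10) and Lemma 1, this proves (4).

*Step 4: the first row.* Let $w^\top$ be the first row of $\sqrt n\,\Phi^+$. Then $Pw=w$ and $\|w\|\lesssim1$, so $|w_i|\lesssim\sqrt{J/n}$. Lemma 3(i) and (iii) give

$$\|w^\top N\|\lesssim\sqrt{L/n},\qquad \|w^\top NV\|\lesssim\omega.$$

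The failure probability now has an additional term $CJ/n$, which is at most $\delta/2$ when $1/\delta\le cn/J$ and $c$ is small. Multiplying (12) by $w^\top$ gives $\|w^\top(\widehat A-A)\|\lesssim\omega+\rho$, and (5) follows from (10). ∎

**Proof of Corollary 1.** Apply Theorem 1 at level $\delta/3$. Since $1/(nT)\le\tau$, we have $\omega^2\lesssim L^2(n^{-2}+\tau)$. When (5) applies,

$$\|\widehat B^*-B^*\|^2\le\|\widehat B-B\|^2+J\|e_1^\top(\widehat B-B)\|^2\lesssim J(\omega^2+\rho^2).$$

For (i), use case (a). Here $L$ is a constant, $L\le cn/J$ for large $n$, and $\varepsilon^2\le C_\delta\tau$ outside probability $\delta/2$. For (ii), use case (b), where (8) gives $\rho^2\lesssim L\tau+J^{-\kappa}$ outside probability $\delta/2$. Substitution gives (6) and (7). ∎

### 5.2. Technical results

The first inequality below is a Davis–Kahan bound [8,18]. The second comes from the same identity.

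**Lemma 2.** *Let $M=AV^\top+E$, where $V^\top V=I_K$ and $A^\top A=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$ satisfies (2). Let the columns $\widehat v_k$ of $\widehat V$ be the $K$ leading orthonormal eigenvectors of $M^\top M$, with $v_k^\top\widehat v_k\ge0$ for the columns $v_k$ of $V$. Put $\eta=\|A^\top E\|+\|E\|^2$. Then*

$$\|\widehat V-V\|\lesssim\eta,\qquad \|V^\top\widehat V-I\|\lesssim\|A^\top EV\|+\|EV\|^2+\eta^2.$$

**Proof.** Write $M^\top M=VA^\top AV^\top+\Delta$, where $\Delta=VA^\top E+E^\top AV^\top+E^\top E$. Then

$$\|\Delta\|\le2\eta,\qquad \|V^\top\Delta V\|\le2\|A^\top EV\|+\|EV\|^2.$$

Both left sides in the lemma are bounded, so we may assume $\|\Delta\|\le\gamma/2$.

Extend $v_1,\dots,v_K$ to an orthonormal basis of $\mathbb R^T$, and set $\lambda_j=0$ for $j>K$. If $\widehat\lambda_k$ is the eigenvalue belonging to $\widehat v_k$, then

$$(\widehat\lambda_k-\lambda_j)\,v_j^\top\widehat v_k=v_j^\top\Delta\widehat v_k.$$

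Weyl's inequality gives $|\widehat\lambda_k-\lambda_k|\le\gamma/2$. Therefore

$$|v_j^\top\widehat v_k|\le(2/\gamma)\,|v_j^\top\Delta\widehat v_k|\qquad(k\le K,\ j\ne k). \tag{13}$$

Squaring and summing over $j\ne k$, we get

$$\tfrac12\|\widehat v_k-v_k\|^2=1-v_k^\top\widehat v_k\le1-(v_k^\top\widehat v_k)^2\le4\|\Delta\|^2/\gamma^2.$$

This proves the first claim and bounds the diagonal of $V^\top\widehat V-I$. For its other entries, use (13) with $j\le K$ and

$$|v_j^\top\Delta\widehat v_k|\le\|V^\top\Delta V\|+\|\Delta\|\,\|\widehat v_k-v_k\|.\qquad∎$$

**Lemma 3.** *Assume Conditions 1 and 5 and $V^\top V=I_K$. Let $S$ be a nonrandom matrix with $n$ rows $s_i^\top$, each of norm at most $s$. The following hold in either case.*

*(i) Outside probability $C\delta$,*

$$\|S^\top N\|\lesssim\frac{\|S\|\sqrt L+sL}{\sqrt n},\qquad \|S^\top NV\|\lesssim\frac{\|S\|\sqrt{L/T}+sL}{\sqrt n}.$$

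*(ii) Let $P$ be a nonrandom orthogonal projection of rank $m$ with $\max_iP_{ii}\lesssim J/n$. If $J^2\le n$ and $L\le n/J$, then $\|PN\|^2\lesssim(J\sqrt L+L)/n$ outside probability $\delta$.*

*(iii) If $\|S\|\lesssim1$, then $\|S^\top NV\|\lesssim L/\sqrt{nT}$ outside probability $C(\delta+s^2)$.*

**Proof in case (a).** Uncorrelatedness gives $\mathbb E\|S^\top u_t\|^2\lesssim\|S\|^2$. By the independence of $F$ and $U$, Cauchy–Schwarz and Davydov's inequality,

$$\mathbb E\|S^\top UF\|^2=\sum_{t,t'}\mathbb E(f_t^\top f_{t'})\,\mathbb E(u_t^\top SS^\top u_{t'})\lesssim\|S\|^2\sum_{t,t'}\mu(|t-t'|)^{1/2}\lesssim T\|S\|^2.$$

Thus $\mathbb E\|S^\top N\|^2\lesssim\|S\|^2/n$ and $\mathbb E\|S^\top NV\|^2\lesssim\|S\|^2/(nT)$. Since $1/\delta=\sqrt L$ and $\|P\|^2=m$, Markov's inequality gives all three parts. ∎

This completes the proof of Corollary 1(i). The rest of the lemma supplies the logarithmic dependence on δ.

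**Proof in case (b).** (i) Let $u_{i\cdot}\in\mathbb R^T$ be the series of subject $i$. The tail bound and Jensen's inequality give

$$\mathbb E\|u_{i\cdot}\|^k\le k!\,(C\sqrt T)^k\qquad(k\ge2).$$

Bernstein's inequality for $S^\top U=\sum_is_iu_{i\cdot}^\top$, with $\sigma=C\sqrt T\|S\|$ and $b=Cs\sqrt T$, gives the first bound.

For the second we use a classical fourth-moment argument [4, Section 27]. Let $t_1\le t_2\le t_3\le t_4$. Apply Davydov's inequality once with $u_{it_1}$ separated from the other factors and once with $u_{it_4}$ separated. The geometric mean of the two bounds is

$$|\mathbb E\,u_{it_1}u_{it_2}u_{it_3}u_{it_4}|\lesssim\mu(t_2-t_1)^{1/4}\mu(t_4-t_3)^{1/4}.$$

Hence, for every nonrandom unit vector $v$,

$$\mathbb E(v^\top u_{i\cdot})^4\lesssim\Bigl\{\sum_{t\le t'}|v_tv_{t'}|\,\mu(t'-t)^{1/4}\Bigr\}^2\le\Bigl\{\sum_{h\ge0}\mu(h)^{1/4}\Bigr\}^2\lesssim1.$$

Condition on $F$ and put $\zeta_i=V^\top u_{i\cdot}$. These vectors are independent and centered, with $\mathbb E\|\zeta_i\|^4\lesssim1$ and $\|\zeta_i\|\le\|u_{i\cdot}\|$. By Cauchy–Schwarz,

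$$\mathbb E\|\zeta_i\|^k\le\bigl(\mathbb E\|\zeta_i\|^4\;\mathbb E\|u_{i\cdot}\|^{2k-4}\bigr)^{1/2}\lesssim k!\,(C\sqrt T)^{k-2}.$$

Now apply Bernstein's inequality to $S^\top UV=\sum_is_i\zeta_i^\top$, with $\sigma=C\|S\|$ and $b=Cs\sqrt T$.

(ii) Put $q=m+L\lesssim n/J$. A unit vector $a$ in the range of $P$ has $|a_i|\le\sqrt{P_{ii}}\lesssim\sqrt{J/n}$. Integrating Bernstein's tail bound for $\sum_ia_iu_{it}$ gives

$$(\mathbb E|a^\top u_t|^q)^{1/q}\lesssim\sqrt q+q\sqrt{J/n}\lesssim\sqrt q.$$

The unit sphere of this range has a $1/2$-net with at most $5^m$ points, and $\|Pu_t\|$ is at most twice the maximum of $|a^\top u_t|$ over the net [17, Chapter 4]. Since $m\le q$, we obtain $\mathbb E\|Pu_t\|^q\le(C\sqrt q)^q$. By Jensen's inequality, the same moment bound holds for $\|PU\|/\sqrt T$. Markov's inequality gives $\|PN\|^2\lesssim q/n$ outside probability $e^{-q}\le\delta$.

(iii) We truncate, as in Fuk and Nagaev [12]. Condition on $F$, and put $\xi_i=s_i\zeta_i^\top$ and $\xi_i'=\xi_i\mathbf 1\{\|\xi_i\|\le1\}$. Then

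$$\Pr(\xi_i\ne\xi_i'\text{ for some }i)\le\sum_i\mathbb E\|\xi_i\|^4\lesssim s^2,\qquad \Bigl\|\sum_i\mathbb E\xi_i'\Bigr\|\le\sum_i\mathbb E\|\xi_i\|^2\lesssim1.$$

Bernstein's inequality for $\xi_i'-\mathbb E\xi_i'$, with $\sigma\lesssim1$ and $b=2$, gives $\|S^\top UV\|\lesssim L$ outside the stated probability. ∎

### 5.3. Preliminary estimators

**Proof of Proposition 1.** We use the two deterministic bounds

$$\varepsilon^2\le\|\widehat\beta^0-\beta\|^2\,\frac1{nT}\sum_t\|Z_t\|^2,\qquad \|\widehat\beta^{\rm OLS}-\beta\|^2\lesssim\frac{n^{2\alpha}\|\bar f\|^2+\|P_Z\bar u\|^2}{n}. \tag{14}$$

The second follows from $\widehat\beta^{\rm OLS}-\beta=(\bar Z^\top\bar Z)^{-1}\bar Z^\top P_Z(G\bar f+\bar u)$.

(i) The design condition at $T=1$ and weak stationarity give $\mathbb E\|Z_t\|^2\lesssim np$, which proves the first claim. For least squares, condition on the covariates. Davydov's inequality and the diagonal covariance give $\mathbb E\|\bar f\|^2\lesssim1/T$ and $\mathbb E\|P_Z\bar u\|^2\lesssim p/T$. It remains to note that $(n^{2\alpha}+p)/(nT)\le2\tau/p$.

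(ii) Condition on the covariates. By (14), it suffices to show that, outside probability $\delta/2$,

$$\|\bar f\|^2\lesssim L/T,\qquad \|P_Z\bar u\|^2\lesssim pL/T. \tag{15}$$

For bounded $T$, use $\|\bar f\|^2\le K$ and $\|P_Z\bar u\|\le\sqrt n\|P_ZN\|$. Then apply Lemma 3(i) with $S=P_Z$, for which $\|S\|^2=p$ and $s^2\lesssim p/n$.

For $T\ge4$, let $\xi_t$ be a coordinate of $f_t$, or $a^\top u_t$ for a unit vector $a$. It is centered and mixing, with uniformly exponential tails by Condition 5 and Bernstein's inequality. For such sequences, [14, Theorem 1 and Remarks 1–3] provides $c>0$ and $\theta\in(0,1)$, depending only on the tail and mixing constants, such that

$$\Pr\Bigl(\Bigl|\sum_t\xi_t\Bigr|\ge x\sqrt T\Bigr)\le Te^{-c(x\sqrt T)^\theta}+2e^{-cx^2}\qquad(x\ge1).$$

Integration gives $(\mathbb E|\sqrt T\bar\xi|^q)^{1/q}\lesssim\sqrt q+q^{1/\theta}T^{-1/4}$ for $q\ge4$. For $q=4L$ and $L\le T^{\theta/4}$, this is $\lesssim\sqrt L$. Sum the squared coordinates of $\bar f$, and those of $P_Z\bar u$ in an orthonormal basis of the range of $P_Z$, by Minkowski's inequality. Markov's inequality then gives (15) outside probability $2e^{-q}\le\delta/2$. ∎

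### 5.4. The two counterexamples

**Proof of Proposition 2.** Take $K=d=p=1$, $T=2$, $n$ even, $g\equiv1$ and $z_{it}=(-1)^i$. Let the $x_i$ be independent and uniform on $[0,1]$, and let $\phi_j(x)=\sqrt2\cos(\pi jx)$. Let $F$ be uniform on the circle of radius $\sqrt2$ (independent random signs $f_t$ work equally well). Take $X$, $F$ and $U$ independent. Then $R=0$ and $P_ZG=0$, so we may take $\kappa=4$ and $\alpha=0$.

(i) Consider a random sign vector that equals $\mathbf 1$ or $-\mathbf 1$ with probability $1/(2n)$ each, and is otherwise uniform among sign vectors with sum zero. Two distinct coordinates have covariance

$$\frac1n-\Bigl(1-\frac1n\Bigr)\frac1{n-1}=0.$$

Multiply this vector by an independent Bernoulli$(1/2)$ variable, and let $u_1,u_2$ be independent copies of the result. These residuals are bounded, centered and uncorrelated, and they satisfy the conditions of [19].

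With probability $1/(32n^2)$, we have $u_1=u_2=\mathbf 1$ and the angle between $F$ and $(1,1)^\top$ lies in $[\pi/2,\pi)$. On this event $\widehat\beta^{\rm OLS}=\beta$ and $P\widetilde Y=\mathbf 1\{F^\top+(1,1)\}$. So $\widehat F$ lies along the bisector of that angle, and $T^{-1}\|\widehat F-F\|^2\ge2-\sqrt2$ for either sign. But for $J=\lceil n^{1/4}\rceil$ and $\delta=1/(64n^2)$, the right side of (6) is $O(n^{-1}\ln n)$.

(ii) Fix $n\ge4$ and $J=2$, and let the $u_{it}$ be independent standard normal. Constants may now depend on $n$. Almost surely $\Phi$ has rank three. With probability $r^n$, all $x_i$ lie in $[0,r]$. Then $\Phi$ is within $O(r)$ of a rank-one matrix, so two of its singular values are $O(r)$. If $Q$ holds the corresponding left singular vectors, then

$$\|\widehat B\|\gtrsim r^{-1}\sigma_{\min}(Q^\top\widetilde Y).$$

Given $X$ and $F$, the matrix $Q^\top\widetilde Y$ is a standard Gaussian $2\times2$ matrix plus a bounded shift. Its smallest singular value therefore exceeds a positive constant with probability at least $1/2$. Thus, for small $r$, $\|\widehat B^*-B^*\|^2\gtrsim r^{-2}$ with probability at least $r^n/2$. At $\delta=r^n/4$, the right side of (7) is only $O\{\ln^2(1/r)\}$. Letting $r\to0$ completes the proof. ∎
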